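\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=2.5cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Choosing a Station through Cyclic Pursuit\\ with Weakly Weighted Private Beacons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $n$ unit-speed agents in planar cyclic constant bearing (CB) pursuit, each of which may also attend to a beacon of its own. Without beacons, and for any positive CB angles summing to $\pi$, we prove that every motion converges exponentially to a circling equilibrium, unless it collides, shrinks to a point, or starts with an exactly reversed heading. From any converging initial state, the beacon-referenced law of Galloway and Dey then makes a collective decision without communication. With right-angle beacon offsets, suitable gains and a small beacon weight $\lambda$, the agents settle within $O(\lambda)$ of the circle of prescribed radius whose disk has the least weighted mean distance to the beacons. In this regime a beacon holding more than $3\pi/(3\pi+8)\approx 54.1\%$ of the weight is encircled wherever the others lie, and this quorum is sharp. A single informed agent suffices for exact station keeping about a fixed beacon, and we find the limiting speed for tracking a moving one to leading order in $\lambda$.
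\end{abstract}

\section{Introduction}
\label{sec:Intro}
In cyclic pursuit, agent $i$ of a collective steers with respect to agent $i+1$ \cite{Marshall}. When each agent uses the constant bearing (CB) law of \cite{Wei}, the collective admits circling equilibria whose shape is set by the CB angles \cite{GJK13}, and their stability has been analyzed for two and three agents \cite{GJK09,GJK16}. Galloway and Dey \cite{GD15} made the center and radius assignable by giving a weight $\lambda$ to the bearing of a common beacon. They linearized the two-agent system, and later obtained local stability conditions for $n$ agents with equal CB angles \cite{GD18}. The recent stability theory of unevenly spaced circles under another cyclic law \cite{Yao} is also local.

Multiple beacons and slowly moving beacons were proposed as further problems in \cite{GD15}, together with a possible connection to the way honeybees choose among food sources \cite{Seeley}. Equilibria of mutual pursuit in three dimensions with two beacons were later studied in \cite{GD19}. The honeybee analogy raises a question that these works leave open. If the agents attend to \emph{different} beacons, and some to none, does the collective stay together, and where does it go?

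In the current work we answer this question for unit speeds, right-angle beacon offsets and small $\lambda$. The answer rests on a global result for the law without beacons. For every $n$ and all positive CB angles summing to $\pi$, a motion with no exactly reversed initial heading either collides, shrinks to a point, or converges to a circling equilibrium (Theorem~\ref{thm:global}). The converging initial states form an open set $\mathcal B$, and Proposition~\ref{prop:basin} gives an explicit sufficient condition for membership when the spacing is even.

Starting from $\mathcal B$, and under a condition on the gains, the formation holds together however far apart the beacons are. Its center moves to within $O(\lambda)$ of a smoothed geometric median of the beacons (Theorem~\ref{thm:main}). The gain condition can be met for arbitrary weights and any spacing whose gaps are all less than $\pi$. We deduce a sharp quorum rule (Corollary~\ref{cor:quorum}), exact station keeping with one informed agent, and a speed threshold for a moving beacon (Proposition~\ref{prop:common}). The admissible range of $\lambda$ is not explicit. It depends on the design and on the initial shape of the collective, but not on where the collective starts.

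Bearing-only laws for reaching the geometric median, or Fermat--Weber point, are known for a single agent that sees every beacon and controls its speed \cite{Trinh,LePhan,Cheah}. Here no agent sees more than one beacon. Circular formations have been used to estimate gradients from exchanged measurements \cite{Brinon}, and pursuit cycles have been guided by a broadcast velocity received by some of the agents \cite{Segall}. In our setting the pursuit dynamics themselves pool the information. The conclusions resemble the leadership by informed individuals found in the simulations of \cite{Couzin}. Our proofs borrow Hurwitz's Fourier approach to the isoperimetric inequality (see \cite{Blaschke}), the use of the perimeter as a Lyapunov function (cf.\ \cite{Smith}), and the method of averaging \cite{Sanders}.

\section{Modeling the interaction}
\label{sec:Model}
\subsection{Agents and beacons}
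We identify the plane with $\mathbb C$, write $j=\sqrt{-1}$, and take indices modulo $n\ge2$. Agent $i$ has position $r_i$, unit velocity $x_i$ and steering control $u_i$, so that
\begin{equation}
\dot r_i=x_i,\qquad \dot x_i=ju_ix_i .
\end{equation}
It attends to agent $i+1$ and to a beacon at $b_i$. Beacons of different agents may coincide. Ranges and bearings are defined by
\begin{equation}
s_i\triangleq r_{i+1}-r_i=\rho_ie^{j\kappa_i}x_i,\qquad b_i-r_i=\rho_{ib}e^{j\kappa_{ib}}x_i .
\end{equation}
The baseline $s_i$ rotates at the rate $\omega_i=\im(\dot s_i/s_i)$, and $\dot\kappa_i=\omega_i-u_i$. A \emph{collision} means that some $\rho_i$ reaches zero in finite time. Encounters between other pairs do not affect the dynamics.

\subsection{Shape variables}
The desired formation circles counter-clockwise with radius $R_*>0$ and angular gaps $2a_i$, where
\[
a_i>0,\qquad a_1+\dots+a_n=\pi .
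\]
(The clockwise case follows by reflection.) We put $\zeta_1=1$, $\zeta_{i+1}=e^{2ja_i}\zeta_i$, and
\[
d_i\triangleq\zeta_{i+1}-\zeta_i=2j\sin a_i\,e^{ja_i}\zeta_i .
\]
The polygons of the desired shape are then $r=c\one+z\zeta$, with $\one=(1,\dots,1)$ and $z\neq0$. We introduce the variables
\begin{equation}
\eps_i=\kappa_i-a_i,\quad z_i=\frac{s_i}{d_i},\quad R_i=|z_i|=\frac{\rho_i}{2\sin a_i},\quad v_i=\frac{x_i}{j\zeta_i},\quad e^{j\eta_i}=\frac{v_{i+1}}{v_i},
\end{equation}
with angles in $(-\pi,\pi]$. They satisfy $z_i=R_ie^{j\eps_i}v_i$ and the closure constraint $\sum d_iz_i=0$. From $\dot s_i=x_{i+1}-x_i$ we obtain
\begin{equation}
\dot z_i=\frac{e^{ja_i}v_{i+1}-e^{-ja_i}v_i}{2\sin a_i},\qquad
\dot R_i+jR_i\omega_i=e^{-j\eps_i}\,\frac{e^{j(a_i+\eta_i)}-e^{-ja_i}}{2\sin a_i}.
\label{eq:edge}
\end{equation}

Let $W$ be the orthogonal complement of $\operatorname{span}\{\one,\zeta\}$ in $\mathbb C^n$, and let $c\one+z\zeta$ be the orthogonal projection of $r$ on that span. When $z\ne0$ we write
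\begin{equation}
r=c\one+z(\zeta+w),\qquad z=Re^{j\psi},\qquad w\in W .
\label{eq:coords}
\end{equation}
We call $c$, $R$ and $\psi$ the center, radius and phase of the collective, and $\xi=(w,\eps)$ its shape error.

\section{The beacon-referenced CB pursuit law}
\label{sec:Law}
The feedback law of \cite{GD15}, with each agent using its own beacon, is
\begin{equation}
u_i=(1-\lambda)\big[\mu_i\sin(\kappa_i-\alpha_i)+\omega_i\big]+\lambda\mu_i^b\sin(\kappa_{ib}-\alpha_0).
\label{eq:law}
\end{equation}
It uses two bearings and the rotation rate of the baseline. We take $\mu_i>0$ and $\mu_i^b\ge0$, and call agent $i$ \emph{informed} if $\mu_i^b>0$. The following assumptions hold throughout, with $\lambda\ge0$ small.
\begin{itemize}
\item[(A1)] The beacon offset is $\alpha_0=\sigma\pi/2$, where $\sigma\in\{-1,1\}$.
\item[(A2)] The CB angles are $\alpha_i=a_i-\arcsin\dfrac{\lambda}{(1-\lambda)\mu_iR_*}$.
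\item[(A3)] The beacons follow Lipschitz paths with speed at most $\lambda V<1$, for a given $V\ge0$.
\end{itemize}
The closed loop dynamics are then $\dot r_i=e^{-j(a_i+\eps_i)}s_i/|s_i|$ together with
\begin{equation}
\dot\eps_i=-\tilde\mu_i\sin\eps_i+\lambda\Big(\omega_i-\frac{\cos\eps_i}{R_*}+\sigma\mu_i^b\cos\kappa_{ib}\Big),
\label{eq:closed}
\end{equation}
where $\tilde\mu_i=\big((1-\lambda)^2\mu_i^2-\lambda^2/R_*^2\big)^{1/2}=\mu_i+O(\lambda)$. For $\lambda=0$ this is cyclic CB pursuit with angles $a_i$. We refer to $(n,a_i,R_*,\mu_i,\mu_i^b,\sigma)$ as the \emph{design}. It is held fixed, and all constants may depend on it.

\begin{remark}
An agent may pass through its beacon. Since the agent is faster and has continuous velocity, this happens only at isolated times. We use Filippov solutions, which therefore satisfy \eqref{eq:closed} almost everywhere and continue until a collision. For fixed beacons they are unique: we have $\dot\rho_{ib}=-\cos\kappa_{ib}$, so the variables $\eps_i+\lambda\sigma\mu_i^b\rho_{ib}$ make the system locally Lipschitz.
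\end{remark}

\section{Convergence to circling equilibria}
\label{sec:Global}
\subsection{Two dissipation identities}
For $r\in\mathbb C^n$, let $A(r)=\frac12\sum\im(\bar r_ir_{i+1})$ be the signed area, and define the Hermitian form
\begin{align}
Q(r)&\triangleq\sum_i\cot a_i\,|r_{i+1}-r_i|^2-4A(r)\nonumber\\
&=\sum_i\frac{\cos a_i\,(|r_i|^2+|r_{i+1}|^2)-2\re(e^{-ja_i}\bar r_ir_{i+1})}{\sin a_i}.
\label{eq:Q}
\end{align}
The next lemma is a discrete Wirtinger inequality. For equal angles it goes back at least to \cite{FTT}.

\begin{lemma}
\label{lem:Q}
We have $Q(r)\ge0$, with equality if and only if $r\in\operatorname{span}\{\one,\zeta\}$.
\end{lemma}
\begin{proof}
Define a closed curve by $\varphi(\vartheta)=r_i+z_i(e^{j\vartheta}-\zeta_i)$ while $e^{j\vartheta}$ runs from $\zeta_i$ to $\zeta_{i+1}$. It joins consecutive vertices by circular arcs of radius $R_i$ and angle $2a_i$. Hence
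\[
\int_0^{2\pi}|\varphi'|^2=2\sum a_iR_i^2,\qquad
\int_0^{2\pi}\im(\bar\varphi\varphi')=2A(r)+2\sum R_i^2(a_i-\sin a_i\cos a_i).
\]
The difference of these integrals is $Q(r)/2$. By Parseval's identity it also equals $2\pi\sum_{k\in\mathbb Z}k(k-1)|\hat\varphi_k|^2$. This is nonnegative, and it vanishes exactly when $\varphi=\hat\varphi_0+\hat\varphi_1e^{j\vartheta}$.
\end{proof}

We first apply $Q$ to the velocities. Since $\bar x_ix_{i+1}=e^{j(2a_i+\eta_i)}$,
\begin{equation}
Q(x)=2\sum_i\frac{\cos a_i-\cos(a_i+\eta_i)}{\sin a_i}.
\label{eq:Qx}
\end{equation}
By \eqref{eq:edge}, the weighted perimeter $P\triangleq\sum R_i$ therefore satisfies
\begin{equation}
\dot P=-\tfrac14Q(x)+O(|\eps|),
\label{eq:Pdot}
\end{equation}
uniformly over all states.

Next we apply $Q$ to the positions, at a state with $\eps=0$. There $\bar s_ix_i=\rho_ie^{-ja_i}$ and $\bar s_ix_{i+1}=\rho_ie^{j(a_i+\eta_i)}$. Using $\dot A=-\frac12\sum\im\big(\bar s_i(x_i+x_{i+1})\big)$, we find
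\begin{align}
\frac{d}{dt}Q(r)&=2\sum_i\rho_i\Big[\cot a_i\big(\cos(a_i+\eta_i)-\cos a_i\big)+\sin(a_i+\eta_i)-\sin a_i\Big]\nonumber\\
&=2\sum_i\frac{\rho_i(\cos\eta_i-1)}{\sin a_i}=-2\sum_iR_i|v_{i+1}-v_i|^2 .
\label{eq:Qdot}
\end{align}
Thus exact CB pursuit decreases both $P$ and $Q(r)$, for every polygon.

\subsection{Dynamics near the circling equilibria}
Fix a compact interval $I\subset(0,\infty)$, and suppose that $R\in I$ and that $\xi$ is small. The error terms below are uniform in $c$, $\psi$ and the beacons. Put
\[
D_iw=\frac{w_{i+1}-w_i}{d_i},\qquad h_i=\im D_iw-\eps_i .
\]
Then $z_i=z(1+D_iw)$ and $\dot r=e^{j\psi}X(\xi)$, where
\begin{equation}
X_i=j\zeta_ie^{-j\eps_i}\frac{1+D_iw}{|1+D_iw|}=\zeta_i(j-h_i)+O(|\xi|^2).
\label{eq:X}
\end{equation}
Decompose $X=X^c\one+X^z\zeta+X^w$ with $X^w\in W$. Differentiating \eqref{eq:coords} gives $\dot c=e^{j\psi}X^c$, $\dot z=e^{j\psi}X^z$ and $R\dot w=X^w-X^zw$. Also $\omega_i=1/R+O(|\xi|)$ by \eqref{eq:edge}. Consequently
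\begin{equation}
\begin{aligned}
&\dot c=O(|\xi|),\qquad \dot R=O(|\xi|),\qquad \dot\psi=1/R+O(|\xi|),\\
&R\dot w=Mw+E\eps+O(|\xi|^2),\\
&\dot\eps_i=-\mu_i\eps_i+\lambda f_i+O(|\xi|^2+\lambda|\xi|),\qquad
f_i\triangleq\frac1R-\frac1{R_*}+\sigma\mu_i^b\cos\kappa_{ib}.
\end{aligned}
\label{eq:local}
\end{equation}
Here $M$ and $E$ are constant real-linear maps, and $Mw=-jw-\Pi\big((\zeta_i\im D_iw)_i\big)$, with $\Pi$ the projection on $W$.

\begin{lemma}
\label{lem:local}
The map $M$ is Hurwitz. Moreover, there are $\delta_0,\theta,C>0$, depending on $I$, such that if $|\xi(t')|+\lambda\le\delta_0$, then for as long as $R$ remains in $I$ there is no collision, $\dot\psi\ge1/(2R)$, and
\begin{equation}
|\xi(t)|\le C\big(|\xi(t')|e^{-\theta(t-t')}+\lambda\big),\qquad t\ge t'.
\label{eq:ISS}
\end{equation}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:Q}, $Q(r)=R^2Q(w)$ and $Q$ is positive definite on $W$. Comparing the terms quadratic in $w$ in \eqref{eq:Qdot} shows that along $\dot w=Mw$,
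\[
\frac d{dt}Q(w)=-2\sum_i(\im D_{i+1}w-\im D_iw)^2 .
\]
Suppose the right side vanishes along a solution. Then $(\zeta_i\im D_iw)_i$ is a multiple of $\zeta$, so $\dot w=-jw$. Hence $\im(e^{-jt}D_iw(0))$ is independent of $i$ for every $t$, and so is $D_iw(0)$. This places $w(0)$ in $\operatorname{span}\{\one,\zeta\}\cap W=\{0\}$. By LaSalle's principle, $M$ is Hurwitz.

Choose $H\succ0$ with $M^TH+HM=-\mathrm{Id}$, and let $\mathcal V=\langle w,Hw\rangle+N|\eps|^2$. If $N$ is large and $|\xi|$ is small, \eqref{eq:local} gives $\dot{\mathcal V}\le-2\theta\mathcal V+C\lambda\sqrt{\mathcal V}$ uniformly for $R\in I$. This implies \eqref{eq:ISS}. The remaining claims follow from $R_i=R|1+D_iw|$ and \eqref{eq:local} when $\delta_0$ is small.
\end{proof}

\subsection{Global analysis without beacons}
\begin{theorem}
\label{thm:global}
Consider cyclic CB pursuit ($\lambda=0$) of $n\ge2$ unit-speed agents, with gains $\mu_i>0$ and angles $a_i>0$ summing to $\pi$. If $\eps_i(0)\ne\pi$ for all $i$, exactly one of the following holds.
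\begin{itemize}
\item[(a)] A collision occurs.
\item[(b)] The solution exists for all time, and the perimeter tends to zero.
\item[(c)] The solution converges to a circling equilibrium: for some $c_\infty$ and $z_\infty\neq0$, the difference $r(t)-c_\infty\one-z_\infty e^{jt/|z_\infty|}\zeta$ and its derivative tend to zero exponentially.
\end{itemize}
The set $\mathcal B$ of initial states of type (c) is open, and is invariant under translations and rotations.
\end{theorem}
\begin{proof}
Assume that (a) and (b) fail. Since $\dot\eps_i=-\mu_i\sin\eps_i$, the error $\eps$ decays exponentially. By \eqref{eq:Pdot} and Lemma~\ref{lem:Q}, $\int_0^\infty Q(x)\,dt<\infty$ and $P$ has a limit $P_\infty$, which is positive.

We claim that $z_i-z_k\to0$ for all $i,k$. For $n=2$ we have $z_1=z_2$, so let $n\ge3$ and take any sequence $t_m\to\infty$. The functions $z_i(t_m+\cdot)$ are bounded and uniformly Lipschitz on $[0,1]$. After passing to a subsequence, they converge uniformly to functions $Z_i$, and $Q(x(t_m+\tau))\to0$ for almost every $\tau$. The limits satisfy
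\[
\sum|Z_i|=P_\infty,\qquad \sum d_iZ_i=0 .
\]

Fix such a $\tau$, and let $x^\infty$ be an accumulation point of $x(t_m+\tau)$. Then $Z_i=|Z_i|x_i^\infty/(j\zeta_i)$, and Lemma~\ref{lem:Q} gives $x_i^\infty=g_0+g_1\zeta_i$. Since every $x_i^\infty$ has modulus one, $\re(\bar g_0g_1\zeta_i)$ is independent of $i$. The $\zeta_i$ are not collinear, so $\bar g_0g_1=0$. If $g_1=0$, then $|g_0|=1$ and
\[
0=\sum d_iZ_i=2g_0\sum|Z_i|\sin a_i\,e^{ja_i},
\]
which is impossible because the last sum has positive imaginary part. Hence $g_0=0$. The numbers $x_i^\infty/(j\zeta_i)$ therefore have a common value, which must be $v(\tau)\triangleq\sum Z_i(\tau)/P_\infty$.

It follows that $v_i(t_m+\tau)\to v(\tau)$ almost everywhere, and by continuity $Z_i=|Z_i|v$ and $|v|=1$ on $[0,1]$. Dominated convergence in \eqref{eq:edge} gives $\dot Z_i=jv$ for every $i$, and so $\dot v=jnv/P_\infty$. Thus $Z_i-Z_k$ is constant, and is at all times a real multiple of the rotating vector $v$. It must vanish, which proves the claim.

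The claim gives $\xi\to0$ and $R\to P_\infty/n>0$. By Lemma~\ref{lem:local}, $\xi$ decays exponentially, and integration of the first line of \eqref{eq:local} yields (c).

For openness, choose $I$ with $|z_\infty|$ in its interior, and a time $T$ at which $|\xi|$ and $\big|R-|z_\infty|\big|$ are small. The same holds at time $T$ for nearby initial states. By \eqref{eq:local} and \eqref{eq:ISS}, their radius subsequently varies by $O(|\xi(T)|)$, so it stays in $I$ and (c) follows. The invariance of $\mathcal B$ is inherited from the dynamics.
\end{proof}

Not every state lies in $\mathcal B$. For example, if $n\ge3$, $a_i=\pi/n$ and $\eps=0$, a regular polygon labeled clockwise collapses in finite time. For even spacing, the two identities also give a direct test for convergence.

\begin{proposition}
\label{prop:basin}
Let $n\ge3$ and $a_i=a=\pi/n$. A state with $\eps=0$ and perimeter $L=\sum\rho_i>0$ belongs to $\mathcal B$ if
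\begin{equation}
\Delta\triangleq\sum_i\rho_i^2-4A\tan a\le\Big(\frac{L}{n+2}\Big)^2 .
\label{eq:test}
\end{equation}
\end{proposition}
\begin{proof}
Put $\nu=n\sqrt\Delta/L$ and $\Sigma=\sum|v_{i+1}-v_i|^2$. The isoperimetric inequality for closed $n$-gons, $4A\tan a\le L^2/n$ \cite{Blaschke}, gives $\sum(\rho_i-L/n)^2\le\Delta$. Hence $\rho_i\ge(1-\nu)L/n$.

From \eqref{eq:Q} and \eqref{eq:Qx} we have $Q(x)+Q(v)=2\Sigma\cot a$. Since $L=2P\sin a$, Lemma~\ref{lem:Q} and \eqref{eq:Pdot} give $0\le-\dot L\le\Sigma\cos a$. Since $\Delta=Q(r)\tan a$, equation \eqref{eq:Qdot} gives, while $\nu<1$,
\[
\dot\Delta\le-\frac{(1-\nu)L}{n\cos a}\Sigma\le\frac{(1-\nu)L}{n}\dot L,
\qquad\text{and so}\qquad
\frac{d}{dt}\nu^2\le\big[n(1-\nu)-2\nu^2\big]\frac{\dot L}L .
\]
The bracket is at least $4n/(n+2)^2$ for $\nu\le n/(n+2)$, and remains positive slightly beyond. Thus $\nu$ is nonincreasing, and integration gives $L(t)\ge e^{-n/4}L(0)$. This excludes cases (a) and (b) of Theorem~\ref{thm:global}.
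\end{proof}

\begin{remark}
A regular $(n-1)$-gon with one vertex doubled has $\Delta\sim L^2/n^2$ as $n\to\infty$. So \eqref{eq:test} is asymptotically the largest sublevel set of $\Delta/L^2$ that contains no collision state.
\end{remark}

\section{Motion of the formation under weak beacons}
\label{sec:Drift}
For $\lambda>0$, the velocities $\dot c$ and $\dot R$ contain terms linear in $\xi$ that are as large as the drift we wish to compute. We remove them by correcting $c$ and $R$. Throughout this section $R\in I$, and $O_2$ stands for $O(|\xi|^2+\lambda|\xi|)$.

\subsection{Corrected center and radius}
Since $\eta_i=h_{i+1}-h_i+O_2$, equation \eqref{eq:edge} gives
\begin{equation}
\dot R_i=\eps_i-\tfrac12(h_{i+1}-h_i)+O_2 .
\label{eq:Ri}
\end{equation}
The $h_i$ cancel on summation, and therefore
\begin{equation}
\hat R\triangleq\frac1n\sum_i\Big(R_i+\frac{\eps_i}{\mu_i}\Big)=R+O(|\xi|),\qquad
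\dot{\hat R}=\frac\lambda n\sum_i\frac{f_i}{\mu_i}+O_2 .
\label{eq:Rhat}
\end{equation}

For the center, consider $S=e^{j\psi}\sum d_iR_i$. We have $R_i=R(1+\re D_iw)+O_2$, $\sum d_i=0$ and $\sum d_iD_iw=0$. Hence $S=-jRe^{j\psi}\sum d_i(h_i+\eps_i)+O_2$. Differentiating the definition of $S$ and using \eqref{eq:Ri}, we get
\[
\dot S=e^{j\psi}\sum_i\big(2d_i\eps_i+\ell_i\zeta_ih_i\big)+O_2,\qquad
\ell_i\triangleq\frac{3d_i-d_{i-1}}{2\zeta_i}.
\]
These coefficients satisfy $\sum\ell_i\zeta_i=0$ and $\sum\ell_i=2j\Gamma$, where
\begin{equation}
\Gamma\triangleq\sum_i\sin a_i\,(\cos a_i+2j\sin a_i)\ne0 .
\end{equation}
By \eqref{eq:X}, $\sum\ell_i\dot r_i=-e^{j\psi}\sum\ell_i\zeta_ih_i+O_2$, so $S+\sum\ell_ir_i$ has derivative $2e^{j\psi}\sum d_i\eps_i+O_2$. The last line of \eqref{eq:local} lets us remove this term as well:
\begin{equation}
\begin{aligned}
\hat c&\triangleq\frac{S+\sum_i\ell_ir_i}{2j\Gamma}+\frac{Re^{j\psi}}\Gamma\sum_i\frac{d_i\eps_i}{1+j\mu_iR}=c+O(|\xi|),\\
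\dot{\hat c}&=\frac{\lambda Re^{j\psi}}\Gamma\sum_i\frac{d_if_i}{1+j\mu_iR}+O_2 .
\end{aligned}
\label{eq:chat}
\end{equation}

\subsection{Drift over one revolution}
Let $U_R(y)$ be the mean distance from the origin to the points of the disk with center $y$ and radius $R$. Viewing gradients as complex numbers, the divergence theorem gives
\begin{equation}
\pi R\,\nabla U_R(y)=\int_0^{2\pi}e^{j\vartheta}\,|y+Re^{j\vartheta}|\,d\vartheta .
\label{eq:gradU}
\end{equation}
The right side is Lipschitz in $(y,R)$. We also define
\begin{equation}
K_i(R)=\frac{\sigma\mu_i^bR\sin a_i\,e^{ja_i}}{\Gamma\,(1+j\mu_iR)},\qquad
\beta=\frac{2\pi}{nR_*}\sum_i\frac1{\mu_i}.
\label{eq:K}
\end{equation}

\begin{lemma}
\label{lem:rev}
Suppose that $\psi$ increases by $2\pi$ on $[t',t'']$, that $R\in I$ there, and that $\delta\triangleq|\xi(t')|+\lambda\le\delta_0$. With primes denoting values at the endpoints, $t''-t'=2\pi\hat R'+O(\delta)$ and
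\begin{align}
\hat R''&=\hat R'-\lambda\beta(\hat R'-R_*)+O(\delta^2),\label{eq:revR}\\
\hat c''&=\hat c'-2\pi\hat R'\lambda\sum_iK_i(\hat R')\nabla U_{\hat R'}\big(\hat c'-b_i(t')\big)+O(\delta^2).\label{eq:revc}
\end{align}
The constants depend only on the design, $I$ and $V$.
\end{lemma}
\begin{proof}
Lemma~\ref{lem:local} gives $\xi=O(\delta)$ on the interval. Then \eqref{eq:local} gives its length, as well as $R=\hat R'+O(\delta)$ and $r_i=\hat c'+\hat R'e^{j\psi}\zeta_i+O(\delta)$. The function $H_i(t)=\rho_{ib}(t)-\rho_{ib}(t')$ is Lipschitz, and (A3) implies
\[
\dot H_i=-\cos\kappa_{ib}+O(\lambda),\qquad
H_i=\big|\hat c'+\hat R'e^{j\psi}\zeta_i-b_i(t')\big|-\rho_{ib}(t')+O(\delta).
\]
In particular $H_i(t'')=O(\delta)$, so $\int\cos\kappa_{ib}\,dt=O(\delta)$. Integration by parts and \eqref{eq:gradU} give
\[
\int e^{j\psi}\zeta_i\cos\kappa_{ib}\,dt=j\int e^{j\psi}\zeta_iH_i\,d\psi+O(\delta)
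=j\pi\hat R'\,\nabla U_{\hat R'}\big(\hat c'-b_i(t')\big)+O(\delta).
\]
These estimates need neither an upper nor a lower bound on $\rho_{ib}$. Finally,
\[
\int\Big(\frac1R-\frac1{R_*}\Big)dt=2\pi\Big(1-\frac{\hat R'}{R_*}\Big)+O(\delta),\qquad
\int e^{j\psi}\Big(\frac1R-\frac1{R_*}\Big)dt=O(\delta).
\]
We now integrate \eqref{eq:Rhat} and \eqref{eq:chat}. Replacing $R$ by $\hat R'$ in the coefficients costs $O(\lambda\delta)$, and $d_i=2j\sin a_i\,e^{ja_i}\zeta_i$ gives the stated formulas.
\end{proof}

From now on we write $U=U_{R_*}$ and $K_i=K_i(R_*)$.

\begin{proposition}
\label{prop:drift}
Let $\mathcal C\subset\mathcal B$ be compact and $V\ge0$. There is $\lambda_0>0$ such that for $0<\lambda\le\lambda_0$, and any beacons satisfying (A3), every solution starting in a translate of $\mathcal C$ is free of collisions. After a time $T(\lambda)$ it satisfies $|\xi|+|R-R_*|=O(\lambda)$. At the successive times $t_m\ge T(\lambda)$ with $\psi\in2\pi\mathbb Z$, the points $\hat c_m=\hat c(t_m)$ obey
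\begin{equation}
\hat c_{m+1}=\hat c_m-2\pi R_*\lambda\sum_iK_i\nabla U\big(\hat c_m-b_i(t_m)\big)+O(\lambda^2).
\label{eq:drift}
\end{equation}
Moreover $t_{m+1}-t_m=2\pi R_*+O(\lambda)$, and $c=\hat c_m+O(\lambda)$ on $[t_m,t_{m+1}]$. The constants, $\lambda_0$ and $T(\lambda)$ are independent of the beacons and of the translation.
\end{proposition}
\begin{proof}
By compactness and translation invariance, it suffices to treat a neighborhood of one point of $\mathcal B$. Let $R_\infty$ be its limiting radius for $\lambda=0$, and choose $I$ with $R_\infty$ and $R_*$ in its interior. Where the $\rho_i$ are bounded below, \eqref{eq:closed} differs from its form at $\lambda=0$ by $O(\lambda)$, uniformly in the beacons. Given a small $\delta_1>0$, Gronwall's inequality therefore provides a time $T_0$, a neighborhood and $\lambda_0\le\delta_1$ for which all solutions reach $T_0$ without collision, with $|\xi(T_0)|+|R(T_0)-R_\infty|\le\delta_1$.

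Number the times $t_0,t_1,\dots$ from $T_0$ onward, and let $\hat R_m=\hat R(t_m)$. While $R\in I$, \eqref{eq:ISS} gives $|\xi(t_m)|\le C(\delta_1e^{-\theta'm}+\lambda)$ for some $\theta'>0$. For small $\lambda$, iteration of \eqref{eq:revR} yields
\begin{align*}
\big|\hat R_m-R_*-(1-\beta\lambda)^m(\hat R_0-R_*)\big|
&\le C\sum_{k<m}(1-\beta\lambda)^{m-1-k}\big(\delta_1^2e^{-2\theta'k}+\lambda^2\big)\\
&\le C'\big(\delta_1^2(1-\beta\lambda)^m+\lambda\big).
\end{align*}
Thus $R$ stays within $O(\delta_1)$ of the segment joining $R_\infty$ to $R_*$. For small $\delta_1$ it never leaves $I$, and these estimates hold for all time. They give $|\xi|+|R-R_*|=O(\lambda)$ after a time $T(\lambda)=O(\lambda^{-1}\log\lambda^{-1})$. The remaining statements follow from Lemma~\ref{lem:rev} with $\delta=O(\lambda)$.
\end{proof}

\section{Selection of the station}
\label{sec:Decision}
\subsection{Weights and the disk median}
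In \eqref{eq:drift}, agent $i$ contributes a pull toward its own beacon, scaled and rotated by $K_i$. We assume that the rotations agree and are less than a right angle.
\begin{itemize}
\item[(A4)] The sum $K\triangleq\sum K_i$ has positive real part, and $K_i=p_iK$ with real weights $p_i\ge0$.
\end{itemize}
If all the beacons coincide, only $K$ enters \eqref{eq:drift}. In that case we require only $\re K>0$, and set $p_i=1/n$.

Any weights $p_i\ge0$ summing to one can be realized whenever all $a_i<\pi/2$, that is, whenever the desired polygon surrounds its center. Indeed, the choice
\begin{equation}
\sigma=1,\qquad \mu_i=\frac{\tan a_i}{R_*},\qquad \mu_i^b=\frac{p_i}{R_*\sin a_i\cos a_i}
\end{equation}
gives $K_i=p_i/\Gamma$ with $\re\Gamma>0$. For even spacing and the common gain $\mu_i=\mu_i^b=\mu$ used in \cite{GD15}, we have $p_i=1/n$ and
\begin{equation}
K=\frac{2\sigma\mu R_*}{(3-e^{-2\pi j/n})(1+j\mu R_*)},
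\end{equation}
so (A4) holds exactly when
\begin{equation}
\sigma\Big(3-\cos\frac{2\pi}n-\mu R_*\sin\frac{2\pi}n\Big)>0 .
\label{eq:sign}
\end{equation}

For fixed beacons, the Fermat--Weber cost and its mean over a disk are
\[
F(y)=\sum_ip_i|y-b_i|,\qquad \Phi(y)=\sum_ip_iU(y-b_i).
\]
The Hessian of $U$ is the disk mean of the locally integrable matrix $(\mathrm{Id}-yy^T/|y|^2)/|y|$. It is therefore continuous and positive definite, with norm at most $2/R_*$. By symmetry,
\[
\nabla U(y)=q(|y|/R_*)\,y/|y|,
\]
where $q(0)=0$, $q'>0$ and $q(\infty)=1$. Polar coordinates about a boundary point of the unit disk give
\begin{equation}
q(1)=\frac1\pi\int_{-\pi/2}^{\pi/2}\cos\vartheta\,\frac{(2\cos\vartheta)^2}2\,d\vartheta=\frac8{3\pi}.
\label{eq:q1}
\end{equation}
Since $\min U=U(0)=2R_*/3$, we also have $\Phi\ge2R_*/3$ and $F\le\Phi\le F+2R_*/3$. The function $\Phi$ has a unique minimizer $c_*$, which we call the \emph{disk median}. We let $\gamma\in(0,2]$ be the least eigenvalue of $R_*\nabla^2\Phi$ over the disk $|y-c_*|\le R_*$.

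\subsection{Convergence for fixed beacons}
\begin{theorem}
\label{thm:main}
Consider the law \eqref{eq:law} under (A1)--(A4) with fixed beacons, and let $\mathcal C\subset\mathcal B$ be compact. There are $\lambda_0,C>0$, depending only on the design and $\mathcal C$, such that the following statements hold for $0<\lambda\le\lambda_0$ and every solution starting in a translate of $\mathcal C$.
\begin{itemize}
\item[(a)] There is no collision, $|r_i-c-R_*e^{j\psi}\zeta_i|\le C\lambda$ for all large $t$, and
\[
\limsup_{t\to\infty}\Phi(c(t))\le(1+C\lambda)\min\Phi .
\]
In particular, $\limsup F(c(t))\le(1+C\lambda)(\min F+2R_*/3)$.
\item[(b)] If also $\lambda\le\lambda_0\gamma$, then $\limsup_{t\to\infty}|c(t)-c_*|\le C\lambda/\gamma$.
\item[(c)] Suppose no beacon lies on the circle $|y-c_*|=R_*$. If $\lambda$ is below a further bound, which may depend on the beacons, then all these solutions converge exponentially to one periodic orbit.
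\end{itemize}
\end{theorem}
\begin{proof}
(a) The first two claims follow from Proposition~\ref{prop:drift}. By (A4), the recursion \eqref{eq:drift} reads
\[
\hat c_{m+1}=\hat c_m-2\pi R_*\lambda K\nabla\Phi(\hat c_m)+O(\lambda^2).
\]
Let $G_m=|\nabla\Phi(\hat c_m)|\le1$. The bound on the Hessian gives
\[
\Phi(\hat c_{m+1})-\Phi(\hat c_m)\le-2\pi R_*\lambda(\re K)G_m^2+C\lambda^2G_m+C\lambda^4 .
\]
Choose $C_1$ so large that the right side is at most $-\lambda^3$ whenever $G_m>C_1\lambda$. If instead $G_m\le C_1\lambda$, the step has length $O(\lambda^2)$, and for small $\lambda$ the point $\hat c_{m+1}$ lies in
\[
\mathcal N=\{y:|\nabla\Phi(y)|\le2C_1\lambda\}.
\]
Since $\Phi$ is bounded below, the sequence reaches $\mathcal N$, and from then on $\Phi(\hat c_m)\le\sup_{\mathcal N}\Phi$. For $y\in\mathcal N$, convexity and the triangle inequality give
\begin{equation}
\Phi(y)-\Phi(c_*)\le2C_1\lambda|y-c_*|\le2C_1\lambda\big(\Phi(y)+\Phi(c_*)\big).
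\label{eq:gap}
\end{equation}
Hence $\sup_{\mathcal N}\Phi\le(1+O(\lambda))\Phi(c_*)$. The bound extends from $\hat c_m$ to $c(t)$ because $\Phi$ is $1$-Lipschitz and $\Phi(c_*)\ge2R_*/3$.

(b) At distance $\varrho$ from $c_*$, the radial derivative of $\Phi$ is at least $\gamma\min(\varrho,R_*)/R_*$, and so
\[
\Phi-\Phi(c_*)\ge\gamma\min(\varrho,R_*)^2/(2R_*).
\]
We may assume $3C_1\lambda\le\gamma$. Then $\varrho\le2C_1R_*\lambda/\gamma$ on $\mathcal N$, and \eqref{eq:gap} gives $\sup_{\mathcal N}\Phi-\Phi(c_*)\le4C_1^2R_*\lambda^2/\gamma$. Comparing the two bounds, we get $|\hat c_m-c_*|\le\sqrt8\,C_1R_*\lambda/\gamma$ for large $m$.

(c) Near the circle in question, the dynamics are smooth in the state and in $\lambda$. So is the return map to the section $\psi\in2\pi\mathbb Z$. We use $Y=(\hat c,\hat R)$ and $\xi$ as coordinates on the section near $Y_*=(c_*,R_*)$, $\xi=0$, and put $\xi=\lambda\chi$ with $\chi$ bounded. By Lemma~\ref{lem:rev} and Taylor's theorem in $\lambda$, the return map has the form
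\[
Y\mapsto Y+\lambda G(Y)+\lambda^2E_1(Y,\chi,\lambda),\qquad
\chi\mapsto J(Y)\chi+B(Y)+\lambda E_2(Y,\chi,\lambda),
\]
with all functions smooth. Here $G$ is given by \eqref{eq:revR}--\eqref{eq:revc}, and $J$ is the time-$2\pi R$ map of the linear system $R\dot w=Mw+E\eps$, $\dot\eps_i=-\mu_i\eps_i$. By Lemma~\ref{lem:local}, $J(Y_*)$ has spectral radius less than one.

The matrix $DG(Y_*)$ is block triangular, with diagonal blocks $-2\pi R_*K\nabla^2\Phi(c_*)$ and $-\beta$. Since $\re K>0$, the first block has the strict Lyapunov function $\langle y,\nabla^2\Phi(c_*)y\rangle$, so $DG(Y_*)$ is Hurwitz. We can thus choose norms and $\theta_1>0$ such that $\|\mathrm{Id}+\lambda DG(Y_*)\|\le1-\theta_1\lambda$ for small $\lambda$, and $\|J(Y_*)\|\le1-\theta_1$.

By (b) and Proposition~\ref{prop:drift}, every orbit under consideration eventually stays in the convex set $\|Y-Y_*\|\le C_2\lambda$, $\|\chi\|\le C_2$, where $C_2$ is independent of $\lambda$ and of the orbit. On this set the blocks of the Jacobian have norms at most
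\[
\begin{bmatrix}1-\theta_1\lambda+O(\lambda^2)&O(\lambda^2)\\ O(1)&1-\theta_1+O(\lambda)\end{bmatrix}.
\]
For small $\lambda$, the map therefore shrinks distances between points of this set by the factor $1-\theta_1\lambda/2$ in the norm $\|Y\|+\lambda^{3/2}\|\chi\|$. Each orbit converges geometrically to a fixed point, and the set contains only one fixed point. It corresponds to the required periodic orbit.
\end{proof}

\subsection{A quorum rule}
A minority cannot drag the geometric median arbitrarily far \cite{Lopuhaa}. The collective inherits this property, with an exact threshold for encirclement.

\begin{corollary}
\label{cor:quorum}
In the setting of Theorem~\ref{thm:main}, suppose that agents of total weight $p$ share a beacon $b$, and let $p_*=3\pi/(3\pi+8)$.
\begin{itemize}
\item[(a)] If $p>1/2$, there are $\lambda_1,C>0$, independent of all beacon positions, such that for $0<\lambda\le\lambda_1$,
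\[
\limsup_{t\to\infty}|c(t)-b|\le R_*\,q^{-1}\Big(\frac{1-p}p\Big)+C\lambda .
\]
If $p>p_*$, then $\lambda_1$ can be chosen so that every agent eventually winds around $b$ once per revolution.
\item[(b)] If $p<p_*$ and the other agents share a sufficiently distant beacon $b'$, then for all small $\lambda>0$ the beacon $b$ eventually stays outside the circle of the formation.
\end{itemize}
\end{corollary}
\begin{proof}
(a) Since $\nabla\Phi(c_*)=0$ and $|\nabla U|\le1$, we have $p\,q(|c_*-b|/R_*)\le1-p$. This confines $c_*-b$ to a fixed disk. The term $p\,U(\cdot-b)$ alone then bounds $\gamma$ from below, independently of the beacons, and Theorem~\ref{thm:main}(b) applies. By \eqref{eq:q1}, $q^{-1}((1-p)/p)<1$ exactly when $p>p_*$.

(b) If $|c_*-b|\le R_*$, then
\[
(1-p)\,q(|c_*-b'|/R_*)=p\,q(|c_*-b|/R_*)\le\frac{8p}{3\pi}<1-p .
\]
This bounds $|b'-b|$. For more distant $b'$ we have $|c_*-b|>R_*$, and Theorem~\ref{thm:main}(b) applies again.
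\end{proof}

\subsection{A common beacon}
We now return to a single beacon, which need not be fixed or visible to every agent. The spacing is arbitrary.

\begin{proposition}
\label{prop:common}
Assume (A1)--(A3) with $b_i=b$ for all $i$, and let $\mathcal C\subset\mathcal B$ be compact. For all sufficiently small $\lambda>0$, depending only on the design, $\mathcal C$ and $V$, the following hold for initial states in any translate of $\mathcal C$.
\begin{itemize}
\item[(a)] If $b$ is fixed and $\re K>0$, the solution converges exponentially to the circling equilibrium with center $b$, radius $R_*$ and gaps $2a_i$.
\item[(b)] If $0<V<\re K$, then for every beacon motion,
\[
\limsup_{t\to\infty}|c(t)-b(t)|\le R_*\,q^{-1}(V/\re K)+O(\lambda).
\]
\item[(c)] If $V>\re K>0$, there are a beacon motion and a corresponding solution with $|c-b|\to\infty$.
\item[(d)] If $b$ is fixed and $\re K<0$, then $|c-b|\to\infty$ whenever the initial distance is large enough (depending on $\lambda$).
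\end{itemize}
\end{proposition}
\begin{proof}
(a) Here $c_*=b$. The motion $r=b\one+R_*e^{jt/R_*}\zeta$ has $\eps_i=0$, $\omega_i=1/R_*$ and $\cos\kappa_{ib}=0$, so it solves \eqref{eq:closed} exactly. After adding a translate of its initial state to $\mathcal C$, we see that it is the periodic orbit of Theorem~\ref{thm:main}(c). By translation invariance, the bound on $\lambda$ does not depend on $b$.

For the other parts put $y_m=\hat c_m-b(t_m)$. Proposition~\ref{prop:drift} gives
\[
y_{m+1}=y_m-2\pi R_*\lambda\big(K\nabla U(y_m)+V_m\big)+O(\lambda^2),
\]
where $\lambda V_m$ is the mean beacon velocity on $[t_m,t_{m+1}]$, so $|V_m|\le V$. Where $|y_m|$ is bounded below, it follows that
\begin{equation}
|y_{m+1}|-|y_m|=-2\pi R_*\lambda\Big[(\re K)\,q(|y_m|/R_*)+\frac{\re(\bar y_mV_m)}{|y_m|}\Big]+O(\lambda^2).
\label{eq:range}
\end{equation}
Projection on the direction of $y_m$ shows that \eqref{eq:range} holds with ``$\ge$'' for every $y_m\ne0$, with a uniform constant.

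(b) Since $q'>0$, the right side of \eqref{eq:range} is at most $-\lambda^2$ once $|y_m|\ge R_*q^{-1}(V/\re K)+C\lambda$, for large $C$. Every step has length $O(\lambda)$, which gives the bound.

(c) Keep the beacon fixed until the first $t_m\ge T(\lambda)$. On each later revolution give it the velocity $-\lambda Vy_m/|y_m|$, in any direction if $y_m=0$. Then $|y_m|$ grows by at least $\pi R_*\lambda(V-\re K)$ per revolution.

(d) The agents have unit speed, so a sufficiently distant start ensures $|y_m|\ge R_*$ at the first $t_m\ge T(\lambda)$. By \eqref{eq:range}, $|y_m|$ then grows by at least $\pi R_*\lambda|\re K|\,q(1)$ per revolution.
\end{proof}

\begin{remark}
If only agent $1$ is informed, then $K=K_1$. By \eqref{eq:K}, $\re K_1\ne0$ for all but at most one value of $\mu_1$, and $\sigma$ selects its sign. So one informed agent suffices in (a), for every $n$ and every spacing. Parts (a) and (d) also describe a switch between exploiting a site and leaving it: by \eqref{eq:sign}, $n\ge3$ evenly spaced agents with a common gain pass from one behavior to the other as $\mu R_*$ crosses $(3-\cos\frac{2\pi}n)/\sin\frac{2\pi}n$.
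\end{remark}

\begin{remark}
For $n=2$ with a common gain $\mu$, equations \eqref{eq:revR}--\eqref{eq:revc} and $\nabla^2U(0)=\mathrm{Id}/R_*$ give the decay rates $\lambda/(\mu R_*^2)$ for the radius and $\lambda\sigma\mu/(2+2\mu^2R_*^2)$ for the center. To first order in $\lambda$, these agree with the roots of the two-agent characteristic polynomial in \cite{GD15}.
\end{remark}

\section{Conclusion and Future Work}
\label{sec:Concl}
For positive CB angles summing to $\pi$, collision, collapse and exactly reversed headings are the only obstacles to convergence of cyclic CB pursuit. Under (A1)--(A4) and for small $\lambda$, the resulting formation moves as one body and approximately minimizes the mean distance from its disk to the agents' private beacons. We have not determined the full extent of $\mathcal B$. In particular, for even spacing we do not know whether it contains every convex counter-clockwise polygon with $\eps=0$. It also remains to find how the admissible $\lambda$ scales with $n$, and at what weight conflicting beacons split the collective.

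\begin{thebibliography}{99}
\small
\bibitem{Marshall} J.~A. Marshall, M.~E. Broucke, and B.~A. Francis, ``Formations of vehicles in cyclic pursuit,'' \emph{IEEE Trans. Automatic Control}, vol.~49, no.~11, 2004.

\bibitem{Wei} E.~Wei, E.~W. Justh, and P.~S. Krishnaprasad, ``Pursuit and an evolutionary game,'' \emph{Proc. Royal Society A}, vol.~465, pp.~1539--1559, 2009.

\bibitem{GJK13} K.~S. Galloway, E.~W. Justh, and P.~S. Krishnaprasad, ``Symmetry and reduction in collectives: cyclic pursuit strategies,'' \emph{Proc. Royal Society A}, vol.~469, 2013.

\bibitem{GJK09} K.~S. Galloway, E.~W. Justh, and P.~S. Krishnaprasad, ``Geometry of cyclic pursuit,'' in \emph{Proc. IEEE Conference on Decision and Control}, 2009.

\bibitem{GJK16} K.~S. Galloway, E.~W. Justh, and P.~S. Krishnaprasad, ``Symmetry and reduction in collectives: low-dimensional cyclic pursuit,'' \emph{Proc. Royal Society A}, vol.~472, 2016.

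\bibitem{GD15} K.~S. Galloway and B.~Dey, ``Station keeping through beacon-referenced cyclic pursuit,'' arXiv:1503.03388, 2015.

\bibitem{GD18} K.~S. Galloway and B.~Dey, ``Collective motion under beacon-referenced cyclic pursuit,'' \emph{Automatica}, vol.~91, 2018; arXiv:1702.05116.

\bibitem{Yao} Z.~Yao, Y.~Yao, and X.~Hu, ``Stability dichotomy of emergence-oriented circular formation,'' arXiv:2612.48852.

\bibitem{Seeley} T.~D. Seeley, S.~Camazine, and J.~Sneyd, ``Collective decision-making in honey bees: how colonies choose among nectar sources,'' \emph{Behavioral Ecology and Sociobiology}, vol.~28, pp.~277--290, 1991.

\bibitem{GD19} K.~S. Galloway and B.~Dey, ``Beacon-referenced pursuit for collective motions in three dimensions,'' arXiv:1911.02895, 2019.

\bibitem{Trinh} M.~H. Trinh, B.-H. Lee, and H.-S. Ahn, ``The Fermat--Weber location problem in single integrator dynamics using only local bearing angles,'' \emph{Automatica}, vol.~59, pp.~90--96, 2015.

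\bibitem{LePhan} N.-M. Le-Phan, P.~D. Nguyen, H.-S. Ahn, and M.~H. Trinh, ``Bearing-only solution for Fermat--Weber location problem: generalized algorithms,'' \emph{Automatica}, vol.~176, 112242, 2025.

\bibitem{Cheah} H.~L. Cheah, M.~Deghat, and J.~Guivant, ``Bearing-only solution to the Fermat--Weber location problem for unicycle agent,'' arXiv:2605.22114, 2026.

\bibitem{Brinon} L.~Bri\~n\'on-Arranz, L.~Schenato, and A.~Seuret, ``Distributed source seeking via a circular formation of agents under communication constraints,'' \emph{IEEE Trans. Control of Network Systems}, vol.~3, no.~2, 2016.

\bibitem{Segall} I.~Segall and A.~M. Bruckstein, ``Guidance of agents in cyclic pursuit,'' arXiv:2007.00949, 2020.

\bibitem{Couzin} I.~D. Couzin, J.~Krause, N.~R. Franks, and S.~A. Levin, ``Effective leadership and decision-making in animal groups on the move,'' \emph{Nature}, vol.~433, pp.~513--516, 2005.

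\bibitem{Blaschke} W.~Blaschke, \emph{Kreis und Kugel}. Leipzig: Veit, 1916.

\bibitem{Smith} S.~L. Smith, M.~E. Broucke, and B.~A. Francis, ``Curve shortening and the rendezvous problem for mobile autonomous robots,'' \emph{IEEE Trans. Automatic Control}, vol.~52, no.~6, 2007.

\bibitem{Sanders} J.~A. Sanders, F.~Verhulst, and J.~Murdock, \emph{Averaging Methods in Nonlinear Dynamical Systems}, 2nd~ed. Springer, 2007.

\bibitem{FTT} K.~Fan, O.~Taussky, and J.~Todd, ``An algebraic proof of the isoperimetric inequality for polygons,'' \emph{J. Washington Academy of Sciences}, vol.~45, pp.~339--342, 1955.

\bibitem{Lopuhaa} H.~P. Lopuha\"a and P.~J. Rousseeuw, ``Breakdown points of affine equivariant estimators of multivariate location and covariance matrices,'' \emph{Annals of Statistics}, vol.~19, pp.~229--248, 1991.
\end{thebibliography}

\end{document}
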